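\documentclass[draftcls,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{claim}[lemma]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\DeclareMathOperator{\dist}{dist}
\newcommand{\res}{\mathord{\upharpoonright}}

\begin{document}

\title{A Computable Compressor That Obeys the Primitive Recursive Laws of
Kolmogorov Complexity, with Applications to Multisets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compression distances for pairs and multisets are obtained by writing the
length of a compressed file in place of the incomputable Kolmogorov
complexity. In general this substitution does not preserve the theorems. We
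construct a single computable compressor that preserves all primitive recursive
laws of conditional prefix complexity, in the worst case. Such a law is a
primitive recursive sequence of true statements about the complexities below a
level $n$. Its quantifiers may alternate freely. They range over strings of
bounded length, or over all strings if pairing is the only operation used. The
substitution changes each complexity in the law by at most $\eta(n)$, where
$\eta$ is any computable nondecreasing unbounded function chosen in advance.
Conversely, to logarithmic precision the compressor satisfies no other
statements of this form. Consequently the metric inequalities, the conversion
theorem with minimal overlap, and all rational linear information inequalities
hold for compressed multisets of bounded cardinality, with an error logarithmic
in the compressed length. The main theorem fails for bounded error, for the
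class of all computable laws, and for concatenation in place of pairing. The
compressor is not practical: two simple laws already force exponential time.

{\em Index Terms}---
Kolmogorov complexity, compression distance, multisets, information distance,
normal compressor, computability, games
\end{abstract}

\section{Introduction}

The information distance between two strings \cite{BGLVZ98}, and that in a
multiset of strings \cite{Li08,Vi11}, are expressed in the Kolmogorov
complexity $K$ \cite{Ko65}. No algorithm computes $K$. In applications one
therefore writes the length $G$ of a compressed file wherever the theory has
$K$. This yields the normalized compression distance for pairs
\cite{Li03,CV05} and the version for multisets of Cohen and Vit\'anyi
\cite{CV12}.

To carry results over from $K$ to $G$, these authors assume that $G$ is
\emph{normal}, meaning that it satisfies four axioms, and repeat the proofs that
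use only those axioms. Much of the theory is out of reach of this method. An
example is the theorem that gives the multiset distance its meaning: one program
of that length leads from every member to the whole multiset. This theorem
asserts that a string exists, and its proof enumerates all halting programs. We
ask whether there is one computable $G$ for which the substitution is valid for
all such theorems, whatever their proofs.

\subsection{Related Work}

The axioms for a normal compressor are due to Cilibrasi and Vit\'anyi
\cite{CV05}. They are tested on common compression programs in \cite{Bo15}.
Compression lengths as approximately submodular measures of information are
studied in \cite{SJS10}.

Several theorems about $K$ have counterparts for space-bounded complexity, which
is computable. This is known for symmetry of information \cite{Lo86}, for
Muchnik's theorem \cite{Mus14}, and, by Bauwens, G\'acs, Romashchenko, and Shen,
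for all linear information inequalities \cite{BGRS22}. The last is the closest
earlier result. In these counterparts different terms have different space
bounds, so they are not statements about one function. Single computable
functions are known that agree with $K$ up to a constant infinitely often
\cite{BDNM15}, or that are close to $K$ with high probability on data from a
given class of sources \cite{Bl14}. Such agreement does not cover a statement
that quantifies over all strings.

Our proof uses An.~Muchnik's interpretation of statements about $K$ as games
\cite{Ve08,MMSV10}. Lemma~\ref{lem.game} is a quantitative form of his principle
for games of bounded length. The new part is the way in which infinitely many
games are joined into one computable function. One step of it resembles the
locking sequences of inductive inference \cite{BB75}.

\subsection{Results}

After the preliminaries in Section~\ref{sect.prel}, we define laws in
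Section~\ref{sect.laws} and state the main result, Theorem~\ref{theo.main}: for
every computable nondecreasing unbounded $\eta$, one computable compressor obeys
all primitive recursive laws of $K$ within $\eta$. Since $\eta$ may grow far
more slowly than the logarithm, the theorem also applies to the fine structure
of prefix complexity. The proof is in Sections~\ref{sect.game} and
\ref{sect.constr}. Section~\ref{sect.app} gives two forms of the theorem that
are convenient to use, applies them to multisets, and proves a converse with
logarithmic precision. In Section~\ref{sect.limits} we show that the
restrictions in the main theorem cannot be dropped, and we prove an
unconditional exponential lower bound on the running time.
Section~\ref{sect.concl} contains the conclusions.

\section{Preliminaries}\label{sect.prel}

Strings are finite and binary, $|x|$ is the length of $x$, and $\epsilon$ is the
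empty string. Numbers and other finite objects are identified with strings.
Logarithms are binary, and $O(\log t)$ means $O(\log (t+2))$.

\subsection{Pairing}

Put $\langle x,y\rangle=1^{|x|}0xy$, and form tuples by repeated pairing. The
pairing is injective and a pair is longer than its components. The strings that
are not pairs form an infinite decidable set. Hence the strings with pairing
are, computably, the algebra of finite terms with one binary function symbol and
infinitely many constants. The first-order theory of this algebra is decidable
\cite{Mal71,Ma88}. Thus we can decide every first-order sentence about strings
that uses equality, pairing, and a constant for each string. The main proof
needs no other property of the pairing.

\subsection{Kolmogorov Complexity}

Fix an optimal prefix machine $U$ that simulates other machines with polynomial
overhead. Then $K(x|y)=\min\{|p|:U(p,y)=x\}$, $K(x)=K(x|\epsilon)$, and
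$K(x,y)=K(\langle x,y\rangle)$. For the following facts see \cite{LV08,SUV17}.
Symmetry of information states that $K(x,y)=K(x)+K(y|x)+O(\log K(x,y))$.

We use the Kraft--Chaitin theorem in this form. Suppose an algorithm with input
$w$ enumerates triples $(x,y,k)$, and for each $y$ the sum of $2^{-k}$ over the
triples with that $y$ is at most $2$. Then every enumerated triple satisfies
\begin{equation}\label{eq.kc}
K(x|y)\le k+K(w)+O(1),
\end{equation}
where the constant depends only on the algorithm.

\subsection{Compressor}

A \emph{compressor} is a total computable function $G(x|y)$ with nonnegative
integer values such that $\sum_x 2^{-G(x|y)}\le 1$ for every $y$. By the
Kraft--Chaitin construction these values are the code word lengths of a lossless
prefix code for $x$ with side information $y$, with computable encoding and
decoding. We write $G(x)$ and $G(x,y)$ as for $K$.

The compressor is \emph{normal} \cite{CV05} if $G(x)\le|x|$, $G(xx)=G(x)$,
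$G(xy)\ge G(x)$, $G(xy)=G(yx)$, and $G(xy)+G(z)\le G(xz)+G(yz)$, up to a term
logarithmic in the lengths involved. Here $xy$ is the concatenation.

\subsection{Multiset}

Multisets are finite and nonempty. A multiset is identified with the tuple of
its members in length-increasing lexicographic order, and $XY$ is the union of
$X$ and $Y$ with multiplicities added. For $H=K$ or $H=G$ put, as in
\cite{CV12},
\[
E_{H,\max}(X)=H(X)-\min_{x\in X}H(x).
\]
For bounded cardinality, $E_{K,\max}(X)$ equals the information distance
$\max_{x\in X}K(X|x)$ up to $O(\log K(X))$.

\section{Laws of Kolmogorov Complexity}\label{sect.laws}

We cut $K$ off at level $n$. What remains is a finite object, and a law is a
description of these objects.

\begin{definition}
A \emph{table of order $n$} is a function $F(x|y)$ with values in
$\{0,\ldots,n\}$, defined for all $x$ and for all $y$ with $|y|\le n$, such that
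\[
\sum_{x:\,F(x|y)<n}2^{-F(x|y)}\le 1 \quad\text{for every such } y.
\]
A triple $(x,y,k)$ with $k=F(x|y)<n$ is an \emph{entry} in \emph{row} $y$, of
\emph{weight} $2^{-k}$. A table is given by the finite list of its entries.
\end{definition}

The functions $K_n=\min\{K,n\}$ and $G_n=\min\{G,n\}$, taken for $|y|\le n$, are
tables of order $n$. Likewise, if $F$ has order at least $n$, then its
\emph{restriction} $F\res n$ is $\min\{F,n\}$ taken for $|y|\le n$. For tables
of the same order let $\|F-F'\|=\max_{x,y}|F(x|y)-F'(x|y)|$. Restriction does
not increase this distance. For a set $P$ of tables, $\dist(F,P)$ is the least
distance from $F$ to a member of $P$.

\begin{lemma}\label{lem.decr}
Let $F^0\ge F^1\ge\cdots$ be tables of order $n$.
\begin{enumerate}
\item Fewer than $4^n$ of the steps change the table.
\item In each row, the distinct triples that are entries of some $F^i$ have
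total weight at most $2$.
\end{enumerate}
\end{lemma}
\begin{proof}
There are fewer than $2^{n+1}$ rows, so the entries of a table have total weight
less than $2^{n+1}$. Each change raises this total by at least $2^{1-n}$. This
proves 1). Let $F$ be the final table. If $(x,y,k)$ is ever an entry, then
$F(x|y)\le k<n$. Hence the triples with given $x,y$ have total weight at most
twice that of the corresponding entry of $F$. This proves 2).
\end{proof}

\begin{definition}
A \emph{test of order $n$} consists of the number $n$ and a first-order sentence
whose variables range over all strings. The sentence may use equality, pairing,
a constant for each string, and a unary predicate ``$F(\cdot|y)=k$'' for each
$y,k$ with $|y|\le n$ and $k\le n$. We write $F\in P$ if the table $F$ of order
$n$ satisfies the test $P$.
\end{definition}

\begin{lemma}\label{lem.elim}
Suppose that the sentence of a test may also quantify over tables of specified
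orders. Then it can be translated primitive recursively into an equivalent test.
Given a test $P$ and a table $F$, one can decide whether $F\in P$.
\end{lemma}
\begin{proof}
A table of order $n$ has fewer than $4^n$ entries. So there are finitely many
possibilities for the list $(y_1,k_1),\ldots,(y_s,k_s)$ of the rows and values
of its entries. Replace an existential quantifier over tables by a disjunction
over these lists, followed by quantifiers $\exists x_1\cdots\exists x_s$ and the
conditions $x_i\ne x_j$ for $i\ne j$ with $y_i=y_j$. Each predicate of the table
becomes a Boolean combination of equalities with the $x_i$. To decide whether
$F\in P$, eliminate the predicates of $F$ in the same way, with constants for
the $x_i$, and apply the decision procedure of Section~\ref{sect.prel}.
\end{proof}

In particular, tests can speak about restrictions, about the relation $F'\le F$,
and about the distance from a table to another test.

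\begin{definition}
A \emph{law} is a sequence of tests $P_n$, with $P_n$ of order $n$, such that
$K_n\in P_n$ for all large $n$. It is \emph{primitive recursive}, or
\emph{computable}, if the map $n\mapsto P_n$ is. A compressor $G$ \emph{obeys}
the law \emph{within} $\eta$ if $\dist(G_n,P_n)\le\eta(n)$ for all large $n$.
\end{definition}

Thus $G$ obeys a law if the statement becomes true of $G$ once each compressed
length is adjusted by at most $\eta(n)$. The following is the main result.

\begin{theorem}\label{theo.main}
Let $\eta:\mathbb N\to\mathbb N$ be computable, nondecreasing, and unbounded.
There is a compressor that obeys every primitive recursive law within $\eta$.

More generally, let $P_{e,n}$ be a test of order $n$ that is computable from $e$
and $n$. There is a compressor that obeys within $\eta$ every sequence
$(P_{e,n})_n$ that is a law.
\end{theorem}

The first statement follows from the second by listing all primitive recursive
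functions, and reading a value that is not a test of order $n$ as the test that
is always true. We do not need to know which sequences in the list are laws.

\begin{remark}\label{rem.time}
Imposing a generous time bound on $U$ does not give such a compressor. Let
$H(x)$ be the length of a shortest program that prints $x$ in $2^{|x|}$ steps.
The first string $x$ of length $\ell$ with $H(x)\ge\ell$ can be found in
$2^{O(\ell)}$ steps. Hence $H(x0^{\ell^2})=O(\log\ell)$, and even monotonicity
fails. The difficulty is general. A compressor must fix its value on a short
string after a finite computation, and that value must remain compatible with
what is discovered later about longer strings.
\end{remark}

\section{The Game of a Test}\label{sect.game}

Let $P$ be a test of order $n$. There are two players, Builder and Challenger. A
\emph{position} $(F,\beta)$ consists of a table $F\in P$ and a nonnegative
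rational \emph{budget} $\beta(y)$ for each row $y$. A single number in place of
$\beta$ means the same budget in every row. A round consists of two moves.
\begin{enumerate}
\item Challenger makes a \emph{request} $(x,y,k)$ with $0\le k<F(x|y)$ and
$2^{-k}\le\beta(y)$. Its weight $2^{-k}$ is subtracted from $\beta(y)$.
\item Builder \emph{answers} by replacing $F$ with a table $F'\in P$ such that
$F'\le F$ and $F'(x|y)\le k$.
\end{enumerate}
Challenger wins if Builder has no answer to some request. Otherwise Builder
wins. By Lemma~\ref{lem.decr} a play has at most $4^n$ rounds, so one of the
players has a winning strategy. The position is \emph{safe for $P$} if Builder
has one. The test $P$ is \emph{$d$-winnable} if $(F,2^{-d})$ is safe for some
$F\in P$.

Writing out the rounds expresses safety and winnability by quantifiers over
strings and tables. Both are therefore decidable by Lemma~\ref{lem.elim}. The
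winning strategies are computable too. In a safe position Builder searches for
an answer that leads to a safe position. In an unsafe position Challenger
searches for a request that has no such answer.

\begin{lemma}\label{lem.game}
There is a constant $c_0$ such that the following holds for every test $P$ of
order $n$ and every $d$ with $d\ge K(P,d)+c_0$.
\begin{enumerate}
\item If $K_n\in P$, then $P$ is $d$-winnable.
\item If $P$ is $d$-winnable, then $\dist(K_n,P)\le d$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define $K_n^s$ like $K_n$, but using only computations of $U$ that halt within
$s$ steps. These are computable tables. They decrease with $s$, and they equal
$K_n$ for all large $s$.

1) Suppose that $K_n\in P$ and that $P$ is not $d$-winnable. Given $(P,d)$, we
simulate a play with budget $2^{-d}$. It starts from the first $K_n^s$ that lies
in $P$. This position is unsafe, and Challenger follows her winning strategy.
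After a request $(x,y,k)$, Builder searches for a later $s$ with $K_n^s\in P$
and $K_n^s(x|y)\le k$, and answers with that table.

Whether or not the searches end, the requests in each row have total weight at
most $2^{-d}$. Apply \eqref{eq.kc} to the triples $(x,y,k-d)$. For a suitable
$c_0$, every request satisfies
\[
K(x|y)\le k-d+K(P,d)+c_0\le k .
\]
So $K_n$ meets every request. Since $K_n\in P$, every search ends. Thus Builder
always answers, which contradicts the choice of Challenger's strategy.

2) Start from a safe position $(F,2^{-d})$, found by search, and let Builder
follow his winning strategy. Challenger enumerates the halting computations
$U(p,y)=x$ with $|y|\le n$. For each one she requests $(x,y,|p|+d)$ if $|p|+d$
is less than the current value of $F(x|y)$. By the Kraft inequality for $U$ she
stays within her budget. The final table $F$ lies in $P$ and satisfies
$F\le K_n+d$.

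The triples that are entries at some time in this play can be enumerated from
$(P,d)$. By Lemma~\ref{lem.decr} and \eqref{eq.kc}, each of them satisfies
$K(x|y)\le k+K(P,d)+c_0\le k+d$. Hence $K_n\le F+d$.
\end{proof}

\section{Construction of the Compressor}\label{sect.constr}

Let $\eta$ and $P_{e,n}$ be as in Theorem~\ref{theo.main}. Put $N_0=4$, and let
$N_{j+1}$ be the least number such that
\begin{equation}\label{eq.N}
N_{j+1}\ge 2N_j \quad\text{and}\quad \eta(N_{j+1})\ge 3N_j .
\end{equation}
Then $N_j\ge 2^{j+2}$. For $j\ge2$ put
\begin{equation}\label{eq.par}
a_j=2N_{j-2}+j+1, \qquad \delta_j=2^{-2N_{j-1}-j-1}.
\end{equation}
We use one table of order $N_j$ for all levels $n$ with $N_{j-1}<n\le N_j$.
First we determine which test this table must satisfy. Next we make consecutive
tables agree. Finally we merge them.

\subsection{Selecting the Tests}

For $e\le j$, let $R_{e,j}$ be the test of order $N_j$ which says that
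$F\res n\in P_{e,n}$ for all $n$ with $N_{j-1}<n\le N_j$. Call $e$
\emph{accepted at $j$} if $R_{e,j}$ is $j$-winnable. Let $Q_j$ be the test of
order $N_j$ with the two conditions
\begin{align}
\dist(F,R_{e,j})&\le j &&\text{for every $e\le j$ accepted at $j$},\label{eq.Q1}\\
F(x|y)&\le 2|x|+j &&\text{for all $x$ and all rows $y$}.\label{eq.Q2}
\end{align}
Condition \eqref{eq.Q2} is automatic for $|x|>N_j$, so it can be written with
constants. The test $Q_j$ is computable from $j$.

Both $K(R_{e,j},j)$ and $K(Q_j,j)$ are $O(\log j)$, uniformly in $e\le j$. Hence
Lemma~\ref{lem.game} applies to all these tests with $d=j$, once $j$ is large.
It has two consequences.
\begin{itemize}
\item If $(P_{e,n})_n$ is a law, then $e$ is accepted at all large $j$, by
part 1).
\item For large $j$ the table $K_{N_j}$ satisfies \eqref{eq.Q1}, by part 2). It
also satisfies \eqref{eq.Q2}. So $Q_j$ is $j$-winnable, by part 1).
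\end{itemize}
Fix $j_0\ge5$ such that $Q_j$ is $j$-winnable for every $j\ge j_0$.

\subsection{Making the Tables Agree}

\begin{lemma}\label{lem.glue}
There is a computable sequence of tables $F_j\in Q_j$, $j\ge j_0$, such that for
all $j>j_0$, all $x$, and all $y$ with $|y|\le N_{j-1}$,
\begin{align}
F_j(x|y)&\le F_{j-1}(x|y)+j+2 \quad\text{if } F_{j-1}(x|y)<N_{j-1},\label{eq.up}\\
F_{j-1}(x|y)&\le F_j(x|y)+a_j.\label{eq.down}
\end{align}
\end{lemma}

The natural attempt is to let neighbouring tables pass their entries to each
other as requests. But then a change in a table of high order can travel all the
way down, and we never know when a table is final. To prevent this, we provoke
changes in the low part of each table beforehand, until a small budget can force
no more of them.

\begin{proof}
Call $F\in Q_j$ \emph{calm} if the position $(F,\delta_j)$ is safe for the test
\[
Q_j[F]=\{F'\in Q_j:\ F'\res N_{j-1}=F\res N_{j-1}\}.
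\]
Calmness is decidable.

The construction proceeds in stages $j=j_0,j_0+1,\ldots$. The table $F_j$ is
created in stage $j$, is calm at the end of stage $j$, and is final at the end
of stage $j+1$.

Stage $j$ starts by finding $F_j$ such that $(F_j,2^{-j})$ is safe for $Q_j$.
During this stage, requests to $F_j$ are answered by Builder's winning strategy
for $Q_j$ from that position. If $j>j_0$, then $F_{j-1}$ is calm when the stage
starts. Requests to $F_{j-1}$ are answered by Builder's winning strategy for
$Q_{j-1}[F_{j-1}]$ with initial budget $\delta_{j-1}$. We perform the following
steps as long as one of them applies. For $j=j_0$ there is only step 3.
\begin{enumerate}
\item If $F_{j-1}$ has an entry $(x,y,k)$ with $k+j+2<F_j(x|y)$, make the
request $(x,y,k+j+2)$ to $F_j$.
\item If $F_j$ has an entry $(x,y,k)$ with $|y|\le N_{j-1}$ and
$k+a_j<F_{j-1}(x|y)$, make the request $(x,y,k+a_j)$ to $F_{j-1}$.
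\item If $F_j$ is not calm, take Challenger's winning strategy for $Q_j[F_j]$
from the position $(F_j,\delta_j)$. Make its requests to $F_j$, one after
another, until $F_j\res N_{j-1}$ changes.
\end{enumerate}

\begin{claim}
Every request is within the budget of the table that receives it, and the stage
ends.
\end{claim}
\begin{proof}
Consider a request, and assume that all earlier ones were within budget and
hence answered. The versions of each table so far form a decreasing sequence.

A triple is used at most once in step 1, since the answer makes the condition of
that step false for it from then on. By Lemma~\ref{lem.decr}, the requests of
step 1 have total weight at most $2\cdot2^{-j-2}=2^{-j-1}$ in each row.

Every completed execution of step 3 changes $F_j\res N_{j-1}$, which is a
decreasing table of order $N_{j-1}$. By Lemma~\ref{lem.decr}, at most
$4^{N_{j-1}}$ executions have begun. Their requests have total weight at most
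$4^{N_{j-1}}\delta_j=2^{-j-1}$ in each row. So steps 1 and 3 together stay
within the budget $2^{-j}$ of $F_j$.

As in step 1, the requests of step 2 have total weight at most $2\cdot2^{-a_j}$
in each row. By \eqref{eq.par} this equals the budget $\delta_{j-1}$ of
$F_{j-1}$.

Thus all requests are answered. In step 3, as long as $F_j\res N_{j-1}$ is
unchanged, the answers are legal in the game that Challenger is winning, so her
strategy supplies another request. Every answer changes $F_j$ or $F_{j-1}$. By
Lemma~\ref{lem.decr}, each execution of step 3 ends, and so does the stage.
\end{proof}

When stage $j$ ends, no step applies. Hence $F_j$ is calm, and \eqref{eq.up} and
\eqref{eq.down} hold. (If $F_j(x|y)=N_j$, then \eqref{eq.down} is trivial.)
After this, $F_{j-1}$ does not change. In stage $j+1$ the table $F_j$ may
decrease, but it stays in $Q_j$ and $F_j\res N_{j-1}$ is fixed. A decrease
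preserves \eqref{eq.up}. If a value $F_j(x|y)$ with $|y|\le N_{j-1}$ changes,
then the new value is still at least $N_{j-1}\ge F_{j-1}(x|y)$. So
\eqref{eq.down} is preserved as well. The final $F_j$ is computed by running the
stages up to $j+1$.
\end{proof}

\subsection{Merging the Tables}

With the tables of Lemma~\ref{lem.glue}, define
\begin{equation}\label{eq.G}
G(x|y)=\min\{k+a_i:\ i\ge j_0 \text{ and } (x,y,k)\text{ is an entry of }F_i\}.
\end{equation}

\begin{lemma}\label{lem.G}
The function $G$ is a compressor, and $\|G_{N_j}-F_j\|\le a_j$ for all
$j\ge j_0$.
\end{lemma}
\begin{proof}
Given $x$ and $y$, for large $i$ we have $|y|\le N_i$ and, by \eqref{eq.Q2},
$F_i(x|y)\le2|x|+i<N_i$. So the set in \eqref{eq.G} is not empty. Since $a_i>i$,
once one member has been found only finitely many tables remain to be examined.
Thus $G$ is total and computable. Moreover,
$\sum_x2^{-G(x|y)}\le\sum_i2^{-a_i}\le1$.

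Fix $j\ge j_0$, a string $x$, and a row $y$ with $|y|\le N_j$. The inequality
$G_{N_j}(x|y)\le F_j(x|y)+a_j$ follows from \eqref{eq.G} if $F_j(x|y)<N_j$, and
is trivial otherwise. For the other direction, note that $F_j\le N_j$. So it
suffices to show, for every entry $(x,y,k)$ of every $F_i$, that
\begin{equation}\label{eq.low}
F_j(x|y)\le k+a_i+a_j.
\end{equation}

{\em Case $i\ge j+2$.} Here $a_i\ge2N_j\ge F_j(x|y)$.

{\em Case $i=j+1$.} By \eqref{eq.down}, $F_j(x|y)\le k+a_{j+1}$.

{\em Case $i\le j$.} We have $N_{l-1}+l+2\le N_l$ for all $l\ge1$. So
\eqref{eq.up} turns an entry of $F_{l-1}$ at $(x,y)$ into an entry of $F_l$, and
it can be applied for $l=i+1,\ldots,j$ in turn. This gives
$F_j(x|y)\le k+(j+2)^2$. Since $j\ge5$, we have $(j+2)^2\le2^{j+1}\le a_j$.

This proves \eqref{eq.low} and the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo.main}]
Let $(P_{e,n})_n$ be a law, let $n$ be large, and take $j$ with
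$N_{j-1}<n\le N_j$. Then $e$ is accepted at $j$. By \eqref{eq.Q1} there is an
$F\in R_{e,j}$ with $\|F-F_j\|\le j$. We have $F\res n\in P_{e,n}$. By
Lemma~\ref{lem.G} and \eqref{eq.N},
\[
\|G_n-F\res n\|\le a_j+j=2N_{j-2}+2j+1\le3N_{j-2}\le\eta(N_{j-1})\le\eta(n).
\]
So $G$ obeys the law within $\eta$.
\end{proof}

\section{Applications}\label{sect.app}

In this section $G$ obeys all primitive recursive laws within $\eta$. Lowering
$\eta$ if necessary, we assume that $\eta(n)\le\log n$ for $n\ge1$.

\subsection{Statements About Strings of Bounded Length}

For $H=K$ or $H=G$, let $H[\ell]$ be the finite array of the values $H(x|y)$
with $|x|,|y|\le\ell$.

\begin{corollary}\label{cor.len}
Let $R$ be a primitive recursive property of finite arrays that holds for
$K[\ell]$ for all large $\ell$. Then for all large $\ell$ it holds for an array
that differs from $G[\ell]$ by at most $\eta(3\ell)$ in each value.
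\end{corollary}
\begin{proof}
Let $P_n$ say that the values $F(x|y)$ with $|x|,|y|\le\lfloor n/3\rfloor$ are
at most $n/2$ and form an array with property $R$. This is a finite disjunction
over arrays, and $(P_n)$ is a primitive recursive law. For large $n=3\ell$, take
$F\in P_n$ with $\|F-G_n\|\le\eta(n)$. On the arguments in question
$G_n\le n/2+\eta(n)<n$, so there $G_n=G$.
\end{proof}

The property $R$ may use any primitive recursive operations on strings. It may
count strings, quantify over sets of them, and use complexities as conditions in
other complexities.

For example, $K$ satisfies the axioms for a normal compressor, and therefore $G$
is normal. For an example below logarithmic precision, let $R$ state the
Levin--G\'acs identity $K(x,y)=K(x)+K(y|x,K(x))+O(1)$ \cite{LV08} together with
$|K(y|x,a)-K(y|x,b)|\le2|a-b|+O(1)$, for all arguments that fit in the array.
We obtain, for $|x|,|y|\le\ell$,
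\[
G(x,y)=G(x)+G(y|x,G(x))+O(\eta(O(\ell))+1).
\]

\subsection{Statements About Strings of Bounded Complexity}

In \cite{CV12,Vi11} the error terms are logarithmic in the complexities, which
may be much smaller than the lengths. Such terms are preserved as well. Let
$\bar x$ and $\bar p$ be tuples of variables, where $\bar p$ may be absent. Let
$\psi_H(\bar x,\bar p)$ be built by rational linear combinations, maxima, and
minima from finitely many quantities $H(t)$, where each term $t$ is formed from
the variables by pairing.

\begin{corollary}\label{cor.compl}
Suppose that for every $\bar x$ there is a $\bar p$ with
$K(\bar p)=O(K(\bar x))$ and $\psi_K(\bar x,\bar p)\le O(\log K(\bar x))$. Then
the same holds with $G$ in place of $K$.
\end{corollary}
\begin{proof}
Let $T$ consist of $\bar p$ and the terms in $\psi$. There is an integer
$c\ge1$ such that the witnesses satisfy $K(t)\le cK(\bar x)$ for all $t\in T$,
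and $\psi_K\le c\log(K(\bar x)+2)$. Let $P_n$ say that for every $\bar x$ with
$F(\bar x)\le n/(2c)$ there is a $\bar p$ with
\[
F(t)\le n/2\ \text{ for all } t\in T, \qquad
\psi_F(\bar x,\bar p)\le c\lceil\log(n+2)\rceil .
\]
Here $F(t)=F(t|\epsilon)$. This is a primitive recursive law.

Choose $n_0\ge1$ such that $\dist(G_n,P_n)\le\eta(n)\le n/(4c)$ for $n\ge n_0$.
Given $\bar x$, put $n=4cG(\bar x)+n_0$, and take $F\in P_n$ within $\eta(n)$ of
$G_n$. Then $F(\bar x)\le n/(2c)$, so $P_n$ supplies a $\bar p$. For $t\in T$ we
have $G_n(t)\le n/2+\eta(n)<n$. Hence $G(t)<n$ and $|G(t)-F(t)|\le\eta(n)$. It
follows that $G(\bar p)=O(G(\bar x))$ and
$\psi_G\le\psi_F+O(\eta(n))\le O(\log G(\bar x))$.
\end{proof}

\subsection{Compression Distance for Multisets}

\begin{theorem}\label{theo.multi}
Fix $m$. For multisets of at most $m$ members, items 1) to 3) hold up to an
additive $O(\log g)$ term, where $g$ is the compressed length of the union of
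the multisets involved. The constants may depend on $m$ and on the inequality.
\begin{enumerate}
\item {\em Metric inequalities}: $E_{G,\max}(X)\ge0$, with equality if all
members of $X$ are equal, and
$E_{G,\max}(XY)\le E_{G,\max}(XZ)+E_{G,\max}(ZY)$.
\item {\em Conversion with minimal overlap}: for every $X$ there is a string $p$
such that
\[
G(p)=E_{G,\max}(X) \quad\text{and}\quad G(x,p)=G(X,p)=G(X)
\ \text{ for all } x\in X.
\]
\item {\em Information inequalities}: every homogeneous linear inequality with
rational coefficients that is valid for the Shannon entropies of the subtuples
of $m$ finite random variables is valid for the compressed lengths of the
corresponding submultisets of $X=\{x_1,\ldots,x_m\}$.
\end{enumerate}
The next item holds for all cardinalities.
\begin{enumerate}\setcounter{enumi}{3}
\item {\em Universality}: let $D$ be a primitive recursive function on multisets
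with $\sum_{X:\,x\in X,\,D(X)>0}2^{-D(X)}\le1$ for every $x$. If $D(X)>0$ and
the code of $X$ has length $\ell$, then
$\max_{x\in X}G(X|x)\le D(X)+\eta(3\ell)+O(1)$.
\end{enumerate}
\end{theorem}

In item 2), the one string $p$ leads from every member to all of $X$, and it
contains no information from outside $X$.

\begin{proof}
Reordering a tuple of bounded size changes $K$ by $O(1)$. So it suffices to
verify items 1) to 3) for $K$ and to apply Corollary~\ref{cor.compl} to each of
the finitely many ways in which the members can be ordered. All relations below
hold up to a term logarithmic in the complexity of the union.

1) The first two assertions are immediate for $K$. For the third, let $x$ be a
member of $XY$ of least complexity, say $x\in X$, and let $z\in Z$. Then
\[
K(XY)-K(x)\le K(XZ)-K(x)+K(ZY|z)\le E_{K,\max}(XZ)+E_{K,\max}(ZY).
\]

2) We use Muchnik's theorem for a fixed number of conditions \cite{Mu02},
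\cite[Chapter 12]{SUV17}. It states that for all $a,b_1,\ldots,b_m$ there is a
$p$ with $|p|\le\max_iK(a|b_i)$, $K(p|a)=0$, and $K(a|b_i,p)=0$ for every $i$,
all up to $O(\log K(a))$. Take $a=X$ and let the $b_i$ be its members. Then
$K(x,p)=K(X,p)=K(X)$ for $x\in X$, and $K(p)\le E_{K,\max}(X)$. The reverse
inequality follows from $K(X)=K(x,p)\le K(x)+K(p)$. As $\psi$ take the maximum
of the absolute differences between the sides of the required equalities.

3) By \cite{HRSV00}, every such inequality holds for $K$ up to a term
logarithmic in the complexity of the tuple.

4) By \eqref{eq.kc}, $K(X|x)\le D(X)+O(1)$ whenever $x\in X$ and $D(X)>0$. Apply
Corollary~\ref{cor.len}.
\end{proof}

\begin{remark}
The dependence on $m$ in item 1) is present already for $K$. Let $X=Y$ be a
random half of $\{0,1\}^\ell$ and let $Z$ be the other half. Then
$E_{K,\max}(XY)$ is about $2^\ell$, while $E_{K,\max}(XZ)$ and $E_{K,\max}(ZY)$
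are $O(\log\ell)$. We neither use nor assert the triangle inequality for the
particular normalization for multisets proposed in \cite{CV12}.
\end{remark}

\subsection{The Converse}

The compressor might satisfy further statements that are false for $K$. To
logarithmic precision it does not, and this holds at each level separately.

\begin{theorem}\label{theo.conv}
Let $(P_n)$ be a primitive recursive sequence of satisfiable tests, with $P_n$
of order $n$. It need not be a law. For all large $n$,
\[
|\dist(G_n,P_n)-\dist(K_n,P_n)|\le6\lceil\log n\rceil.
\]
\end{theorem}
\begin{proof}
Put $d=5\lceil\log n\rceil$. For $r\le n$, let $P_n^r$ be the test
$\dist(F,P_n)\le r$. Since $K(P_n^r,d)\le4\log n+O(1)$, Lemma~\ref{lem.game}
applies to these tests for large $n$. Let $\rho(n)$ be the least $r$ for which
$P_n^r$ is $d$-winnable. The two parts of the lemma show that $\rho(n)$ exists
and that
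\[
\rho(n)\le\dist(K_n,P_n)\le\rho(n)+d.
\]
The statement ``$\rho(n)=r$'' can be written out primitive recursively with
quantifiers over strings and tables. Hence, by Lemma~\ref{lem.elim}, the tests
$\rho(n)\le\dist(F,P_n)\le\rho(n)+d$ form a primitive recursive law. Since $G$
obeys it, the two distances differ by at most $d+\eta(n)$.
\end{proof}

\section{Limits of the Substitution}\label{sect.limits}

Theorem~\ref{theo.main} has three restrictions. The error is unbounded, the laws
come from a computable list, and unrestricted quantifiers are used only with an
operation whose theory is decidable. None can be dropped.

Let $A_n$ be the test that says: $F(x)\le|p|$ whenever $|p|\le n$ and
$U(p,\epsilon)=x$ within $n$ steps. Then $(A_n)$ is a primitive recursive law.

\begin{theorem}\label{theo.limits}
Let $G$ be any compressor.
\begin{enumerate}
\item $G$ does not obey $(A_n)$ within a constant.
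\item There is a computable law that $G$ does not obey within $o(n)$.
\item If tests may use concatenation, then there is a primitive recursive law,
independent of $G$, that $G$ does not obey within $o(n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By the Kraft inequality some string of length $n$ has $G(x)\ge n$. Let $x_n$ be
the first one. It is computable from $n$, so $K(x_n)=O(\log n)$.

1) If $G$ obeyed $(A_n)$ within $c$, then fixing $x$ and letting $n$ grow would
give $G(x)\le K(x)+c$. This fails for the strings $x_n$.

2) Take the law $F(x_n)\le3\lceil\log n\rceil$.

3) Every computably enumerable relation on strings is first-order definable from
concatenation \cite{Qu46}. So we can drop the bound of $n$ steps from $A_n$.
Every table of order $n$ that passes the resulting test has $F(x_n)\le K(x_n)$,
whereas $G_n(x_n)=n$.
\end{proof}

The proof of item 2) also shows that a compressor that obeys all primitive
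recursive laws within $o(n)$ is not primitive recursive. One might hope for a
fast compressor that obeys only a few basic laws. Let $B_n$ be the test that
says: for all $z$ and $b$ with $|z|+b\le n/3$ there is a $u$ of length $b$ such
that
\[
F(zu)\ge F(z)+b-c_1\lceil\log n\rceil.
\]
For a suitable constant $c_1$ this is a primitive recursive law. Indeed, choose
$u$ with $K(u|z)\ge b$ and apply symmetry of information. The next proof adapts
the greedy argument by which Ronneburger \cite{Ro04} refuted symmetry of
information for Levin's time-bounded complexity.

\begin{theorem}\label{theo.time}
Suppose that a compressor $G$ obeys $(A_n)$ and $(B_n)$ within $O(\log n)$, and
that $G(x)$ can be computed in time $T(\ell)$ for $|x|\le\ell$. Then
$T(\ell)=2^{\Omega(\ell)}$.
\end{theorem}
\begin{proof}
Let $\ell$ be large and $n=3\ell$. The table $G_n$ satisfies the inequality of
$B_n$ with a larger integer constant $c_2$. Put $b=2c_2\lceil\log n\rceil$.
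Starting from the empty string, append $\lfloor\ell/b\rfloor$ blocks of $b$
bits, each time choosing a block that maximizes $G$. Every block raises $G_n$ by
at least $b/2$. So the resulting string $x$ has $G(x)\ge\ell/3$.

This takes at most $\ell2^b=\ell^{O(1)}$ evaluations of $G$. Hence $U$ prints
$x$ from a program of length $O(\log\ell)$ within $t$ steps, where
$\ell\le t\le(\ell\,T(\ell))^{O(1)}$. The law $(A_n)$ at level $t$ gives
$\ell/3\le G_t(x)\le O(\log t)$. The theorem follows.
\end{proof}

\section{Conclusions and Discussion}\label{sect.concl}

No compressor approximates $K$, as the strings $x_n$ of
Section~\ref{sect.limits} show. Nevertheless one compressor obeys all primitive
recursive laws of $K$, with an error that grows as slowly as any computable
function we care to name. For statements of this form, the replacement of $K$ by
$G$ needs no new proof and no further axiom. In particular, for multisets of
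bounded cardinality the compression distance of \cite{CV12} can be computable
and still be the size of one string that converts every member into the whole.

This is a result about computability. It does not apply to the programs used in
practice, and by Theorem~\ref{theo.time} it cannot hold with logarithmic error
for any polynomial-time compressor.

Two questions remain. The law that excludes bounded error lists computations of
$U$. We do not know whether bounded error is possible for every fixed statement
that mentions only complexities of tuples of variables. Nor do we know the least
running time of a compressor that satisfies all statements of that restricted
kind with logarithmic error.

\end{document}
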